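# Adaptive Identification of Minimal Realizations by a Self-Pruning Gradient Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the order of a stable multivariable linear plant can be identified in continuous time without testing any regressor for excitation. We assume a known order bound $\bar n$ and a multisine input. One gradient law with a soft threshold adapts the weights of $\bar n$ parallel first-order filters. It prunes the bank to exactly the plant order, and the surviving filters yield a minimal realization. The design is drawn at random, independently of the plant. For each noise-free plant started at rest, however close to a pole-zero cancellation, a time-invariant law succeeds with probability at least $(1-\varepsilon)^{\bar n}$ and converges exponentially, where $\varepsilon$ is a design parameter. With small leakage, it tolerates arbitrary initial conditions and sufficiently small noise. With a slowly rising threshold and no noise, it succeeds with probability one from every initial condition.

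## 1 Introduction

An adaptive observer identifies a linear plant of known order $n$ in continuous time [3]. If only a bound $\bar n>n$ is available, the matching parameters form an affine set, the regressor is not persistently exciting (PE), and the learned model need not be minimal [4]. Motivated by model learning in the brain, Ghadieh and Broucke [1] recover the order of a SISO plant by attaching a redundancy detector to each state of the output filter. Their scheme has about $\frac32\bar n^2$ states. It needs a projection radius that is large enough for the unknown plant, and a tolerance below the plant's weakest excitation level. That level tends to zero as a pole approaches a zero. We ask whether the gradient law can find a minimal model on its own, with no such knowledge.

Most order estimates rest on a rank decision, made from singular values [2, 6] or determinants [5]. Convex alternatives penalize a Hankel matrix [7] or expand the plant in a dictionary that must approximate its poles [8]. Penalties on overparameterized polynomial models select one of the equivalent models [9, 10], but not in general a minimal one. Thresholded gradient laws are known as linearized Bregman or mirror descent laws [11–13], and Boffi and Slotine [11] showed that their limits minimize a convex potential among the matching parameters. We know of no earlier result in which such a law recovers the order of every stable plant.

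We replace the companion-form observer of [1] with a parallel bank of first-order filters. The search for filter structures that reflect parallel neural processing is raised in [2, Remark 3]. In this bank every vertex of the $\ell_1$ problem is a minimal realization, so the law need not find any particular sparse vector. Randomizing the thresholds makes it reach a vertex, with a probability bound that is uniform over plants. The scheme has $4\bar n+1$ states for a SISO plant, and it finds the McMillan degree of a multivariable plant without knowledge of the observability indices. We also show that no fixed potential of this kind works for all plants, and that for one output a short deterministic list of designs suffices.

Several tools are borrowed. The filter bank is Luenberger's observer [14], which for one output is the barycentric form of rational interpolation [15]. Small quadratic terms are known to preserve solutions of linear programs [16], and shifted normal cones are used in [17] to bound the probability of this for Gaussian costs. The convergence proof adapts the Bregman error-bound method of [13].

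## 2 Background

The Euclidean norm is $\|\cdot\|$. For a block vector $h=(h_1,\dots,h_{\bar n})$, let $\|h\|_1=\sum_k\|h_k\|$. Let $x_+=\max\{x,0\}$. For a convex function $\Phi$, we write $\Phi'(\psi;h)$, $\partial\Phi$ and $\Phi^*$ for its directional derivative, subdifferential and conjugate. A bounded signal $\zeta$ is PE if there are $\beta,T>0$ with $\int_t^{t+T}\zeta\zeta^\top\succeq\beta I$ for all large $t$. We use four standard facts.

- **(F1)** If $\Phi$ is finite and $\varepsilon$-strongly convex, then $\nabla\Phi^*$ is $1/\varepsilon$-Lipschitz, and $\psi=\nabla\Phi^*(z)$ if and only if $z\in\partial\Phi(\psi)$. The support function of $\partial\Phi(\psi)$ is $\Phi'(\psi;\cdot)$.
- **(F2)** If $\zeta$ is PE and $\gamma>0$, then $\dot\chi=-\gamma\zeta\zeta^\top\chi$ is exponentially stable. For large initial times, the constants depend only on $\gamma,\beta,T$ and a bound on $\zeta$ [18, §2.5].
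- **(F3)** If any $j$ of the subspaces $\mathcal R_1,\dots,\mathcal R_n$ span a space of dimension at least $j$, for every $j$, then one can choose linearly independent vectors, one from each [19].
- **(F4)** Every vector $c$ in a subspace of $\mathbb R^N$ is a sum of vectors of minimal nonempty support in that subspace, whose nonzero entries have the signs of the corresponding entries of $c$ [20].

## 3 Problem Statement

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx+v,\qquad H(s)=C(sI-A)^{-1}B, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^q$, and the noise $v$ is bounded and piecewise continuous. Only $u$ and $y$ are measured.

**Assumption 1.**

- (A1) $(A,B,C)$ is controllable and observable, and $A$ is Hurwitz.
- (A2) The order is unknown, but $1\le n\le\bar n$ with $\bar n$ known. Let $p=\bar n-n$.
- (A3) Each component of $u$ is a finite sum of sinusoids with at least $\bar n$ distinct positive frequencies. No two components share a frequency. ◁

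**Problem 1.** Design a continuous time scheme, using no other information about the plant, that identifies $n$ in finite time and converges to a minimal realization of $H$. ◁

## 4 Overparameterized Model

Choose distinct $\lambda_1,\dots,\lambda_{\bar n}>0$ and unit vectors $\ell_0,\dots,\ell_{\bar n}\in\mathbb R^q$. The observer consists of the filters
$$\dot\xi_k=-\lambda_k\xi_k+\lambda_k\begin{bmatrix}\ell_k^\top y\\ u\end{bmatrix},\qquad k=1,\dots,\bar n. \tag{2}$$
We predict the scalar $\ell_0^\top y$ by $\psi^\top\xi=\sum_k\psi_k^\top\xi_k$, where $\psi_k=(a_k,b_k)\in\mathbb R\times\mathbb R^m$. Filter $k$ is *active* if $\psi_k\ne0$. The transfer function from $u$ to the prediction is
$$G_\psi(s)=\sum_k\frac{\lambda_k}{s+\lambda_k}\big(a_k\ell_k^\top H(s)+b_k^\top\big).$$
The matching parameters and the redundant directions are
$$\mathcal P=\{\psi: G_\psi=\ell_0^\top H\},\qquad \mathcal N=\{h:G_h=0\}.$$

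**Assumption 2.** No $-\lambda_k$ is an eigenvalue of $A$, and any $n$ of the rows
$$\pi_0=\ell_0^\top C,\qquad \pi_k=\ell_k^\top C(A+\lambda_kI)^{-1},\quad k=1,\dots,\bar n,$$
are linearly independent. ◁

**Lemma 1.** Suppose (A1)–(A2) hold and no $-\lambda_k$ is an eigenvalue of $A$. Then Assumption 2 holds for almost every choice of the $\ell_k$, and for every choice if $q=1$. ◁

Thus, for each plant, Assumption 2 holds with probability one when the $\lambda_k$ are drawn with a density and the $\ell_k$ uniformly, all independently.

Let $\nu_k=\lambda_k^{-1}(1,B^\top\pi_k^\top)$. For an index set $S$, let $\Lambda_S=\operatorname{diag}(\lambda_k)_{k\in S}$, and let $L_S$ and $b_S$ have rows $\ell_k^\top$ and $b_k^\top$, $k\in S$. For a $q\times|S|$ matrix $C'$, define the state space model
$$\Sigma_S(\psi,C')=\big(\Lambda_S(\operatorname{diag}(a_S)L_SC'-I),\ \Lambda_Sb_S,\ C'\big).$$

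**Proposition 2.** Suppose (A1)–(A2) and Assumption 2 hold.

a) $\psi\in\mathcal P$ if and only if $\psi_k=c_k\nu_k$ for scalars $c_k$ with $\sum_kc_k\pi_k=\pi_0$. The same holds for $\mathcal N$, with $0$ in place of $\pi_0$.

b) Every $\psi\in\mathcal P$ has at least $n$ active filters. Every set $S$ of $n$ filters is the active set of exactly one $\psi\in\mathcal P$. We call these points *minimal*.

c) For a minimal $\psi$, the matrix $\Gamma$ with rows $c_k\pi_k$, $k\in S$, is invertible, and
$$\Sigma_S(\psi,C\Gamma^{-1})=(\Gamma A\Gamma^{-1},\ \Gamma B,\ C\Gamma^{-1}). \tag{3}$$
◁

## 5 Selection of a Minimal Model

Fix weights $w\in[1,2]^{\bar n}$, a baseline $g\ge1$, and $\varepsilon\in(0,1)$. Define
$$J(\psi)=\sum_kw_k\|\psi_k\|,\qquad \Phi(\psi)=\tfrac12\big(g+J(\psi)\big)^2+\tfrac\varepsilon2\|\psi\|^2.$$
The last term makes the gradient law Lipschitz, but it can move the minimizer away from the minimal points. Squaring $g+J$ keeps the effect of that term uniformly small, whatever the gain of the plant.

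**Definition 1.** Let $\theta\in(0,1]$. The weights $w$ are *$\theta$-regular* for the plant if there is a minimal $\psi^\star\in\mathcal P$ such that, for $g=1$,
$$\Phi'(\psi^\star;h)\ge\theta\kappa^\star\|h\|_1\quad\text{for all }h\in\mathcal N,\qquad \kappa^\star:=g+J(\psi^\star). \tag{4}$$
They are *regular* if this holds for some $\theta$. ◁

Inequality (4) implies that $\psi^\star$ is the unique minimizer of $\Phi$ on $\mathcal P$. The bounds in the next result do not depend on the plant.

**Theorem 3.** Suppose (A1)–(A2) and Assumption 2 hold, and let $w$ be uniform on $[1,2]^{\bar n}$.

a) With probability one, there are a minimal $\psi^\star\in\mathcal P$ and $\theta>0$ such that $J'(\psi^\star;h)\ge\theta\|h\|_1$ on $\mathcal N$. In particular, $\psi^\star$ is the unique minimizer of $J$ on $\mathcal P$.

b) The weights are $\theta$-regular with probability at least $(1-\varepsilon)^{\bar n}-\bar n3^{\bar n}\theta$. Hence they are regular with probability at least $(1-\varepsilon)^{\bar n}$. ◁

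No other finite, strongly convex potential avoids failure altogether.

**Proposition 4.** Let $m=1$, $q=2$, $\bar n\ge2$, and let the $\ell_k$ be pairwise linearly independent. For every finite, strongly convex function of $\psi$, there is a nonempty open set of stable first-order plants for which its minimizer on $\mathcal P$ has at least two active filters. ◁

With one output, the exceptional weights can be counted along a curve. This gives a margin $\theta$ that is polynomial in $1/\bar n$.

**Theorem 5.** Suppose (A1)–(A2) and Assumption 2 hold with $q=1$, all $\ell_k=1$, and $\lambda_1>\dots>\lambda_{\bar n}$. There is a set $\mathcal E\subset\mathbb R$ of at most $np$ points with the following property. If $\phi\in[0,(\ln2)/\bar n]$ is at distance at least $\varrho$ from $\mathcal E$ and $\varepsilon<\tanh(\varrho/2)$, then the weights $w_k=\exp(\phi k)$ are $\theta$-regular with $\theta=\tanh(\varrho/2)-\varepsilon$. ◁

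## 6 Adaptive Identification

### 6.1 Parameter Adaptation Law

Let $\gamma>0$ be the adaptation gain and $\mu\ge0$ the leakage. The law is
$$\dot z=-\gamma\,\xi e-\mu z,\qquad e=\hat\psi^\top\xi-\ell_0^\top y, \tag{5}$$
with the static soft threshold
$$\hat\psi_k=\frac1\varepsilon\big(\|z_k\|-w_k\kappa\big)_+\frac{z_k}{\|z_k\|},\qquad \kappa=g+\sum_kw_k\|\hat\psi_k\|, \tag{6}$$
where $\hat\psi_k=0$ if $z_k=0$. The equation for $\kappa$ has a unique solution, since its right side is continuous and nonincreasing in $\kappa$. The filters interact only through two scalars, the error $e$ and the common inhibition $\kappa$.

Equation (6) says that $z\in\partial\Phi(\hat\psi)$. By (F1), $\hat\psi$ is a globally Lipschitz function of $z$, so solutions exist for all time.

### 6.2 Readout of the Model

Let $\dot\sigma=-\sigma^2$ with $\sigma(0)=1$, so that $\sigma=1/(1+t)$. Set $\rho_k=1$ if $\|\hat\psi_k\|^2>\mu+\sigma$, and $\rho_k=0$ otherwise. Define
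$$\hat S=\{k:\rho_k=1\},\qquad \hat n=|\hat S|.$$
The output matrix $\hat C\in\mathbb R^{q\times\bar n}$ is learned by
$$\dot{\hat C}=-\gamma(\hat C\hat x-y)\hat x^\top,\qquad \hat x_k=\rho_k\hat\psi_k^\top\xi_k. \tag{7}$$
The identified model is $\hat\Sigma=\Sigma_{\hat S}(\hat\psi,\hat C_{\hat S})$, where $\hat C_{\hat S}$ consists of the columns in $\hat S$. The readout does not feed back into (5)–(6). If $q=1$ and $\ell_0=1$, then $C\Gamma^{-1}$ is a row of ones and (7) can be omitted.

## 7 Main Results

Given a minimal $\psi^\star$, let $S$ be its active set and $\Sigma^\star$ the minimal realization (3). We say that *the order is identified* if $\hat S(t)=S$, and hence $\hat n(t)=n$, for all sufficiently large $t$.

### 7.1 The Time-Invariant Law

**Theorem 6.** Suppose Assumptions 1 and 2 hold, and consider (2), (5)–(7) with $g=1$.

a) Let $w$ be $\theta$-regular, $\mu=0$, $v=0$, $\xi(0)=0$ and $z(0)=0$. Suppose
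$$\gamma(\bar n+1)\int_0^\infty\|C\exp(At)x(0)\|^2dt\le\theta^2/16, \tag{8}$$
which holds in particular if $x(0)=0$. Then the order is identified, and $\hat\psi\to\psi^\star$ and $\hat\Sigma\to\Sigma^\star$ exponentially.

b) Let $w$ be regular. There are $\mu_0,K>0$, depending on the plant, input and design, with the following property. If $0<\mu\le\mu_0$ and $\limsup_{t\to\infty}\|v(t)\|\le\mu$, then for all initial values of $x,\xi,z,\hat C$ the order is identified, and
$$\limsup_{t\to\infty}\big(\|\hat\psi-\psi^\star\|+\|\hat\Sigma-\Sigma^\star\|\big)\le K\mu.$$

c) Let $\mu=0$ and $v=0$. For every $w$ and all initial values of $x,\xi,z$, we have $\hat n(t)\ge n$ for all large $t$. ◁

By Theorem 3, the choice $\varepsilon=\delta/\bar n$ makes the weights regular with probability at least $1-\delta$ for each plant. No bound on the plant's parameters or excitation enters this choice.

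### 7.2 A Rising Threshold

**Theorem 7.** Suppose Assumptions 1 and 2 hold. Let $\mu=0$, $v=0$ and $g(t)=1+\ln(1+t)$. For almost every $w\in[1,2]^{\bar n}$, the following holds for all initial values of $x,\xi,z,\hat C$. The order is identified, and
$$\|\hat\psi-\psi^\star\|+\|\hat\Sigma-\Sigma^\star\|=O(t^{-1}\ln t),$$
where $\psi^\star$ is the point in Theorem 3(a). Moreover, $\hat\Sigma\to\Sigma^\star$ exponentially if $\hat\psi$ is replaced in (7) and in $\hat\Sigma$ by the second estimate
$$\dot{\bar\psi}_k=-\gamma\rho_k\xi_k\Big(\sum_j\rho_j\bar\psi_j^\top\xi_j-\ell_0^\top y\Big). \tag{9}$$
◁

Law (9) is a version of the gated learning term of [1]. Theorem 7 solves the noise-free Problem 1 with probability one.

### 7.3 A Deterministic Design for One Output

**Corollary 8.** Suppose Assumption 1 and the conditions of Theorem 5 hold. Set
$$N=\lfloor\bar n^2/4\rfloor+1,\qquad \varrho=\frac{\ln2}{2\bar nN},\qquad \varepsilon=\tfrac12\tanh(\varrho/2).$$
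Run $N$ copies of (5)–(6) with $g=1$, using $\phi=(2i-1)\varrho$ in copy $i$. Let $\mu=0$, $v=0$, $\xi(0)=0$ and $z(0)=0$, and suppose (8) holds with $\theta=\varepsilon$. Then the smallest of the $N$ order estimates equals $n$ after a finite time. ◁

**Remark 1.** The settling time and the convergence rate depend on the plant, and we give no stopping rule. The tolerable noise level must also depend on the plant, because bounded noise can cancel the contribution of a sufficiently weak mode. Theorem 6(b) makes no claim about large noise. ◁

## 8 Example

We compute the limit for the plant of [1],
$$H(s)=\frac{0.6163}{s^2+0.14s+0.49},\qquad\bar n=4.$$
Take $\lambda=(4,3,2,1)$ and $w_k=\ell_k=1$. The six minimal points have the following costs.

| Active filters | 1, 2 | 1, 3 | 1, 4 | 2, 3 | 2, 4 | 3, 4 |
|---|---|---|---|---|---|---|
| $J$ | 7.02 | 3.06 | 1.82 | 5.16 | 2.26 | 3.61 |

At $S=\{1,4\}$, formula (12) below gives $J'(\psi^\star;h)\ge0.14\|h\|_1$ on $\mathcal N$. Equal weights are therefore regular for every $\varepsilon<0.14$. From rest, the law drives $\hat\psi_2$ and $\hat\psi_3$ to zero, and the identified model converges to
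$$\Sigma^\star=\left(\begin{bmatrix}1.31&5.31\\-0.45&-1.45\end{bmatrix},\ \frac{0.6163}{3}\begin{bmatrix}-1\\1\end{bmatrix},\ \begin{bmatrix}1&1\end{bmatrix}\right).$$
Its transfer function is $H$, although the plant poles are complex and the surviving filter poles are real.

## 9 Proofs

### 9.1 Proof of Lemma 1

Let $M_0=I$ and $M_k=(A+\lambda_kI)^{-1}$, and let $\mathcal R_k$ be the row space of $CM_k$. Take any $j\le n$ indices, and let $f$ be the product of the factors $s+\lambda_k$ over the nonzero ones. By partial fractions, the corresponding $M_k$ have the same span as $A^if(A)^{-1}$, $0\le i<j$. The dimension of the sum of the corresponding $\mathcal R_k$ is therefore the rank of $[C;CA;\dots;CA^{j-1}]$, which is at least $j$ by observability.

By (F3), the determinant of any $n$ of the $\pi_k$ is a nonzero multilinear function of the corresponding $\ell_k$. It is nonzero almost everywhere on the product of the unit spheres, and everywhere on that product if $q=1$. ∎

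### 9.2 Proof of Proposition 2

Since $\pi_kA=\ell_k^\top C-\lambda_k\pi_k$, we have
$$\frac{\ell_k^\top H(s)+\pi_kB}{s+\lambda_k}=\pi_k(sI-A)^{-1}B. \tag{10}$$
Write $\psi_k=c_k\nu_k+(0,d_k)$. Then
$$G_\psi=\Big(\sum_kc_k\pi_k\Big)(sI-A)^{-1}B+\sum_k\frac{\lambda_kd_k^\top}{s+\lambda_k}.$$
If $G_\psi$ equals $\ell_0^\top H$ or $0$, the residue at $-\lambda_k$ gives $d_k=0$. Controllability then gives (a). This step uses only the first condition of Assumption 2.

Fewer than $n$ active filters would give a dependence among at most $n$ of the rows $\pi_0,\dots,\pi_{\bar n}$. Also, any $n$ of these rows form a basis. This proves (b) and the invertibility of $\Gamma$.

Finally, $c_k=\lambda_ka_k$. Row $k$ of $\Gamma A$ is thus $\lambda_k(a_k\ell_k^\top C-c_k\pi_k)$, and row $k$ of $\Gamma B$ is $\lambda_kb_k^\top$. This is (3). ∎

### 9.3 Proof of Theorem 3

Write $J_\omega$ for the penalty with positive weights $\omega$. By Proposition 2(a), it is a weighted $\ell_1$ norm of $c$ on $\mathcal P$.

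*Step 1: some minimizer is minimal.* Choose a minimizer $\psi$ of $J_\omega$ on $\mathcal P$ with the fewest active filters. If it had more than $n$, some nonzero $h\in\mathcal N$ would be supported on them. Along $\pm h$, the function $J_\omega$ is affine until a block vanishes, and its slope is zero by optimality. Moving until a block vanishes contradicts the choice of $\psi$.

*Step 2: the margin of $J_\omega$.* The vectors of minimal support in $\mathcal N$ have $n+1$ nonzero blocks, and up to scale there is one for each set of $n+1$ filters. For each such $h$ and each choice of signs, consider the slab
$$\Big\{\omega:\Big|\sum_k\pm\,\omega_k\|h_k\|\Big|<\theta\|h\|_1\Big\}.$$
There are at most $\binom{\bar n}{n+1}2^n\le3^{\bar n}/2$ slabs. Each meets $[1,2]^{\bar n}$ in volume at most $2\bar n\theta$, because some $\|h_k\|$ is at least $\|h\|_1/\bar n$.

Let $\omega$ lie outside the slabs, and let $\psi$ be as in Step 1. For $h$ of minimal support, $J_\omega'(\psi;h)$ is one of the signed sums above and is nonnegative. Hence
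$$J_\omega'(\psi;h)\ge\theta\|h\|_1. \tag{11}$$
In the coordinates $c$, both sides of (11) are linear on each orthant. By (F4), (11) holds on all of $\mathcal N$. The excluded volume is at most $\bar n3^{\bar n}\theta$, and letting $\theta\to0$ proves (a).

*Step 3: the quadratic term.* For each minimal $\psi$, let $\mathcal K_\psi$ be the set of $\omega\in[1+\varepsilon,2]^{\bar n}$ for which (11) holds on $\mathcal N$. By Step 2,
$$\sum_\psi\operatorname{vol}\mathcal K_\psi\ge(1-\varepsilon)^{\bar n}-\bar n3^{\bar n}\theta.$$
Let $r=(\|\psi_k\|)_k$, and define
$$\Omega_\psi(w)=w+\frac{\varepsilon r}{1+w^\top r},\qquad \mathcal G_\psi=\{w\in[1,2]^{\bar n}:\Omega_\psi(w)\in\mathcal K_\psi\}.$$
For $g=1$ and weights $w$, differentiation gives
$$\Phi'(\psi;h)=(1+w^\top r)\,J'_{\Omega_\psi(w)}(\psi;h).$$
So each $w\in\mathcal G_\psi$ is $\theta$-regular with $\psi^\star=\psi$. The sets $\mathcal G_\psi$ are disjoint, because $\Phi$ has only one minimizer on $\mathcal P$.

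We claim that $\Omega_\psi$ maps $\mathcal G_\psi$ onto $\mathcal K_\psi$. Given $\omega\in\mathcal K_\psi$, put $w=\omega-\tau r$ with $0\le\tau\le\varepsilon/\max_kr_k$. Then $w\in[1,2]^{\bar n}$. The function $\tau(1+w^\top r)$ is $0$ at the left endpoint and at least $\varepsilon$ at the right endpoint. Where it equals $\varepsilon$, we have $\Omega_\psi(w)=\omega$.

On the cube, $\|r\|\le w^\top r$, so
$$\det D\Omega_\psi=1-\frac{\varepsilon\|r\|^2}{(1+w^\top r)^2}\in(0,1].$$
Hence $\operatorname{vol}\mathcal G_\psi\ge\operatorname{vol}\mathcal K_\psi$. Summing over $\psi$ proves (b). ∎

### 9.4 Proof of Proposition 4

Fix $B=1$ and a scalar $A<0$ different from every $-\lambda_k$. Let $C$ range over the open half circle $\mathcal U=\{\|C\|=1,\ \ell_0^\top C>0\}$. The $\pi_k$, $k\ge1$, never vanish together. By Proposition 2(a), $\mathcal P$ is an affine space of constant dimension that depends continuously on the plant. By strong convexity, the minimizer also depends continuously on the plant.

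The sets $\mathcal U_k$ on which filter $k$ is active are thus open, and they cover $\mathcal U$ because $\pi_0\neq0$. If they were disjoint, connectedness would make one filter $k$ the only active filter throughout $\mathcal U$. This is impossible, since $\pi_k$ vanishes somewhere on $\mathcal U$. So two filters are active for some plant, and by continuity for all nearby plants. ∎

### 9.5 Proof of Theorem 5

The case $p=0$ is trivial, so let $p\ge1$. Put $s_k=-\lambda_k$, $f=\prod_k(s-s_k)$ and $\alpha=\det(sI-A)$. The condition $\sum_k c_k\pi_k=\pi_0$ says that $CR(A)=0$, where $R(s)=1-\sum_kc_k/(s-s_k)$. By observability, this holds exactly when $R=\alpha\delta/f$ for a monic polynomial $\delta$ of degree $p$.

Taking residues gives $\psi_k=\delta(s_k)\bar\nu_k$ for fixed nonzero vectors $\bar\nu_k$. We identify $\mathcal P$ with these polynomials $\delta$, and $\mathcal N$ with the polynomials of degree less than $p$. Then, for any $\phi\in\mathbb R$,
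$$J(\delta)=\sum_k\exp(\phi k)\,\|\bar\nu_k\|\,|\delta(s_k)|.$$

*Step 1: optimality conditions.* The minimal points are $\delta_Z=\prod_{j\in Z}(s-s_j)$ with $|Z|=p$. The polynomials $\delta_j=\delta_Z/(s-s_j)$, $j\in Z$, form a basis of $\mathcal N$. Split $J(\delta_j)=L_j+M_j+R_j$ into the terms with $k<j$, $k=j$ and $k>j$. For $h=\sum_j\chi_j\delta_j$,
$$J'(\delta_Z;h)=\sum_{j\in Z}\big(\chi_j(R_j-L_j)+|\chi_j|M_j\big). \tag{12}$$
So $\delta_Z$ is a minimizer exactly when $R_j/(L_j+M_j)\le1$ and $L_j/(R_j+M_j)\le1$ for all $j\in Z$.

Increasing $\phi$ by $\varrho$ multiplies the first ratio by at least $\exp(\varrho)$ and the second by at most $\exp(-\varrho)$. The values of $\phi$ for which $\delta_Z$ is a minimizer therefore form a closed interval $I_Z$, possibly empty.

If $[\phi-\varrho,\phi+\varrho]\subset I_Z$, both ratios are at most $\exp(-\varrho)$ at $\phi$. This gives $M_j-|R_j-L_j|\ge\tanh(\varrho/2)J(\delta_j)$. By (12) and the triangle inequality,
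$$J'(\delta_Z;h)\ge\tanh(\varrho/2)\,J(h). \tag{13}$$
In particular, the minimizer is unique in the interior of $I_Z$. By Step 1 of Section 9.3, the intervals cover $\mathbb R$. The nondegenerate ones thus tile $\mathbb R$. Let $\mathcal E$ be the set of their finite endpoints.

*Step 2: counting endpoints.* Suppose $I_{Z'}$ follows $I_Z$ in this tiling, and let $\phi$ be their common endpoint. There $L_j<R_j+M_j$ for all $j\in Z$. For $h=\delta_{Z'}-\delta_Z$, the sum (12) is zero and its terms are nonnegative. It follows that every $\chi_j\le0$. With $\zeta_j=\sqrt{-\chi_j}$,
$$\delta_{Z'}(s)=\delta_Z(s)\Big(1-\sum_{j\in Z}\frac{\zeta_j^2}{s-s_j}\Big)=\det\big(sI-\operatorname{diag}(s_j)_{j\in Z}-\zeta\zeta^\top\big).$$
Adding a positive semidefinite matrix does not decrease any ordered eigenvalue. Since $Z'\ne Z$, the sum of the indices in $Z'$ exceeds that in $Z$. The largest and smallest possible sums differ by $np$, so $|\mathcal E|\le np$.

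*Step 3: regularity.* For $\phi$ as in the theorem, $w\in[1,2]^{\bar n}$ and (13) holds at a minimal $\psi^\star$. Using $J(h)\ge\|h\|_1$ and $\|\psi_k^\star\|\le\kappa^\star$, we obtain
$$\Phi'(\psi^\star;h)=\kappa^\star J'(\psi^\star;h)+\varepsilon h^\top\psi^\star\ge\big(\tanh(\varrho/2)-\varepsilon\big)\kappa^\star\|h\|_1.$$
∎

### 9.6 Estimates for the Adaptation Law

Fix a minimal $\psi^\star\in\mathcal P$, and put $\tilde\psi=\hat\psi-\psi^\star$ and $d=\operatorname{dist}(\hat\psi,\mathcal P)$. Below, $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $t$, $g$, $\mu$, $v$ or the initial conditions.

Let $x^\star,y^\star,\xi^\star$ be the responses of (1)–(2) with zero initial conditions and $v=0$. Define
$$\Delta=\max\big\{\|y-y^\star\|,\ \max_k\|\xi_k-\xi_k^\star\|\big\}.$$
If $v=0$, then $\Delta\to0$ exponentially. By the definitions of $\mathcal N$ and $\mathcal P$,
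$$|h^\top\xi|\le\|h\|_1\Delta\ \ (h\in\mathcal N),\qquad e=\xi^\top\tilde\psi+e_0,\quad |e_0|\le(1+\|\psi^\star\|_1)\Delta. \tag{14}$$

Consider
$$V=\Phi(\psi^\star)+\Phi^*(z)-z^\top\psi^\star.$$
This function is convex in $z$, has gradient $\tilde\psi$, and vanishes on $\partial\Phi(\psi^\star)$. Strong convexity gives $V\ge\frac\varepsilon2\|\tilde\psi\|^2$. The envelope theorem gives $\partial V/\partial g=J(\psi^\star)-J(\hat\psi)$. Hence
$$\dot V\le-\tfrac\gamma2e^2+\tfrac\gamma2e_0^2-\mu z^\top\tilde\psi+\dot g\,\big(J(\psi^\star)-J(\hat\psi)\big). \tag{15}$$

The error $e$ controls only the distance $d$ to $\mathcal P$. The first lemma shows that $d$ controls the whole parameter error, provided $z$ is small along $\mathcal N$.

**Lemma 9.** Suppose (4) holds for the current value of $g$, and
$$|h^\top z|\le\tfrac12\theta\kappa^\star\|h\|_1\quad\text{for all }h\in\mathcal N. \tag{16}$$
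Then $\|\tilde\psi\|\le Kgd$ and $V\le Kg^2d^2$. ◁

*Proof.* Write $z_k=\varepsilon\hat\psi_k+\kappa w_k\zeta_k$, where $\|\zeta_k\|\le1$, and $\zeta_k=\hat\psi_k/\|\hat\psi_k\|$ if $\hat\psi_k\ne0$. Let $\zeta_k'=\psi_k^\star/\|\psi_k^\star\|$ for $k\in S$, and $\zeta_k'=\zeta_k$ otherwise. Then $z_k'=\varepsilon\psi_k^\star+\kappa^\star w_k\zeta_k'$ defines a point $z'\in\partial\Phi(\psi^\star)$.

For $k\in S$ we have $\|\zeta_k-\zeta_k'\|\le2\|\tilde\psi_k\|/\|\psi_k^\star\|$. Also $|\kappa-\kappa^\star|\le K\|\tilde\psi\|$ and $\kappa^\star\le Kg$. Therefore $\|z-z'\|\le Kg\|\tilde\psi\|$.

We now correct $z'$ along $\mathcal N$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and put $b=\Pi(z-z')$ and $r=\theta\kappa^\star/2$. If $b=0$, set $z^\star=z'$. Otherwise, (16) and (4) give
$$h^\top\big(\Pi z+rb/\|b\|\big)\le\theta\kappa^\star\|h\|_1\le\Phi'(\psi^\star;h)\quad\text{for all }h\in\mathcal N.$$
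By (F1) and separation, some $z''\in\partial\Phi(\psi^\star)$ has $\Pi z''=\Pi z+rb/\|b\|$. Set
$$z^\star=\frac{rz'+\|b\|z''}{r+\|b\|}.$$
In both cases $z^\star\in\partial\Phi(\psi^\star)$ and $\Pi z^\star=\Pi z$. The diameter of $\partial\Phi(\psi^\star)$ is at most $4\kappa^\star\sqrt{\bar n}$, so $\|z^\star-z'\|\le K\|b\|$. Thus $\|z-z^\star\|\le Kg\|\tilde\psi\|$.

Since $V$ is convex, $V(z^\star)=0$, and $z-z^\star\perp\mathcal N$,
$$\tfrac\varepsilon2\|\tilde\psi\|^2\le V\le\tilde\psi^\top(z-z^\star)\le Kg\,d\,\|\tilde\psi\|.$$
Both claims follow. ∎

**Lemma 10.** There is $T>0$ with the following properties. Put
$$I(t)=\int_t^{t+T}e^2,\qquad \eta(t)=\sup_{[t,t+T]}\big\{\Delta(1+\|\hat\psi\|)+\mu\|z\|+\dot g\big\},$$
and suppose $\Delta\le1$ on $[t,t+T]$.

a) We have $d\le K(\sqrt{I(t)}+\eta(t))$ on $[t,t+T]$.

b) Suppose also that (4) and (16) hold on $[t,t+T]$. Suppose that either $g\equiv1$, or else $\mu=0$ and $\psi^\star$ minimizes $J$ on $\mathcal P$. Then, with $0<c<1$,
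$$V(t+T)\le\big(1-c/g(t)^2\big)V(t)+K\eta(t)^2. \tag{17}$$
◁

*Proof.* Suppose the steady state of $h^\top\xi^\star$ is zero. By (A3), each entry of $G_h$ vanishes at $2\bar n$ points. Each entry is strictly proper of degree at most $n+\bar n$, so $h\in\mathcal N$. The autocovariance of $\xi^\star$ is therefore positive definite on $\mathcal N^\perp$. Its time averages converge uniformly in the starting time, and $\xi^\star\perp\mathcal N$. So for some $T$,
$$\int_t^{t+T}(h^\top\xi^\star)^2\ge c\operatorname{dist}(h,\mathcal N)^2\quad\text{for all }h\text{ and }t\ge0. \tag{18}$$

Changing $g$ to $g'$ adds $(g'-g)J$ and a constant to $\Phi$. Since $J$ is Lipschitz and $\Phi$ is strongly convex, $\hat\psi$ is Lipschitz in $(z,g)$. By (5),
$$\|\hat\psi(\tau)-\hat\psi(t)\|\le K(\sqrt I+\eta)\quad\text{for }\tau\in[t,t+T].$$
Consequently $|\tilde\psi(t)^\top\xi^\star(\tau)|\le|e(\tau)|+K(\sqrt I+\eta)$. Applying (18) with $h=\tilde\psi(t)$ proves (a) at time $t$, and the last display extends it to the whole interval.

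For (b), the last two terms of (15) are at most $K\eta d$. This follows from Lemma 9 if $g\equiv1$, and from $J(\psi^\star)-J(\hat\psi)\le Kd$ in the other case. Integrating (15), and using (a) and Young's inequality, gives
$$V(t+T)\le V(t)-\tfrac\gamma4I+K\eta^2.$$
Lemma 9 and (a) also give $V(t)\le Kg(t)^2(I+\eta^2)$. Eliminating $I$ proves (17). ∎

### 9.7 Proof of Theorem 6

*Step 1: the state $z$ eventually satisfies (16).* Consider cases (a) and (b). Let $V_0$ be the value of $V$ at $z=0$. Then $V_0\le\Phi(\psi^\star)\le\kappa^{\star2}$, and convexity gives $z^\top\tilde\psi\ge V-V_0$. Define
$$D(t)=\gamma\int_0^t\exp(-\mu(t-\tau))\Delta^2d\tau,\qquad E(t)=\gamma\int_0^t\exp(-\mu(t-\tau))e^2d\tau.$$
By (14), $|e_0|\le\kappa^\star\Delta$. Either $z(0)=0$ or $\mu>0$, so integrating (15) yields
$$V+\tfrac12E\le\kappa^{\star2}\big(1+\tfrac12D\big)+o(1). \tag{19}$$
By (5), (14) and the Cauchy–Schwarz inequality, uniformly over $h\in\mathcal N$,
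$$|h^\top z|\le\|h\|_1\big(\sqrt{DE}+o(1)\big).$$

Each filter in (2) has $\mathcal L_2$ gain one and $\mathcal L_\infty$ gain one. In case (a), (8) therefore gives $D\le\theta^2/16$. In case (b), $\limsup\Delta\le\mu$, so $\limsup D\le\gamma\mu\le\theta^2/16$ once $\mu_0$ is small. In both cases (19) gives
$$\limsup\sqrt{DE}\le\tfrac14\theta\kappa^\star\sqrt{2+1/16}<\tfrac12\theta\kappa^\star.$$
Thus, for all large $t$, (16) holds and $V\le2\kappa^{\star2}$. The latter bounds $\hat\psi$, and through (6) it bounds $z$.

*Step 2: convergence of $\hat\psi$.* Inequality (17) now applies for all large $t$. In case (a), $\eta$ decays exponentially, so $V$ and $\tilde\psi$ do too. In case (b), eventually $\eta\le K\mu$, so $\limsup\|\tilde\psi\|\le K\mu$.

*Step 3: the order.* In case (a), $\sigma\to0$ and $\|\tilde\psi\|^2/\sigma\to0$, so eventually $\hat S=S$. In case (b), the same conclusion holds if $\mu_0$ is chosen with $K^2\mu_0<1$ and $\sqrt{\mu_0}+K\mu_0<\min_{k\in S}\|\psi_k^\star\|$.

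*Step 4: the realization.* By (10), $\psi_k^{\star\top}\xi_k^\star=c_k\pi_kx^\star$. Once $\hat S=S$, we have $\hat x_k=0$ for $k\notin S$, and
$$\|\hat x_S-\Gamma x^\star\|\le K(\|\tilde\psi\|+\Delta).$$
The signal $x^\star$ is PE, by controllability and the argument for (18). So $\hat x_S$ is PE, with constants that are uniform in case (b) after reducing $\mu_0$. The error $\tilde C=\hat C_S-C\Gamma^{-1}$ satisfies
$$\dot{\tilde C}=-\gamma\tilde C\hat x_S\hat x_S^\top+\gamma\big(y-C\Gamma^{-1}\hat x_S\big)\hat x_S^\top.$$
The last term is bounded by $K(\|\tilde\psi\|+\Delta)$. By (F2), $\tilde C$ obeys the same type of bound as $\tilde\psi$. Proposition 2(c) completes the proof of (a) and (b).

*Step 5: part (c).* Take any minimal $\psi^\star$. Since $e_0\in\mathcal L_2$, (15) shows that $\hat\psi$ is bounded and $e\in\mathcal L_2$. Lemma 10(a) then gives $d\to0$. If $\hat n<n$ along times tending to infinity, then, since $\sigma\to0$, some limit point of $\hat\psi$ lies in $\mathcal P$ and has fewer than $n$ active filters. This contradicts Proposition 2(b). ∎

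### 9.8 Proof of Theorem 7

Take $w$ and $\psi^\star$ as in Theorem 3(a), and choose $\theta\in(0,1]$ with $J'(\psi^\star;h)\ge2\theta\|h\|_1$ on $\mathcal N$. Then
$$\Phi'(\psi^\star;h)\ge\big(2\theta\kappa^\star-\varepsilon\|\psi^\star\|\big)\|h\|_1.$$
Since $\kappa^\star\to\infty$, (4) holds for all large $t$.

By (15), $\dot V\le\frac\gamma2e_0^2+\dot gJ(\psi^\star)$. So $V=O(g)$, and both $\hat\psi$ and $e$ are $O(\sqrt g)$. As $\Delta$ decays exponentially, $\int_0^\infty\Delta|e|<\infty$. By (5) and (14), the component of $z$ in $\mathcal N$ is bounded. Hence (16) holds for all large $t$.

Moreover $\eta=O(1/t)$, so for large $t$, (17) reads
$$V(t+T)\le(1-c/g^2)V(t)+K/t^2.$$
Let $W=g^2/t^2$. For large $t$,
$$W(t+T)\ge(1-2T/t)W(t)\ge\big(1-c/(2g^2)\big)W(t).$$
For any $M\ge2K/c$, the inequality $V(t)\le MW(t)$ therefore implies $V(t+T)\le MW(t+T)$. Choosing $M$ so that it holds on one late interval of length $T$ gives $\|\tilde\psi\|=O(t^{-1}\ln t)$. In particular $\|\tilde\psi\|^2/\sigma\to0$, and Steps 3 and 4 of Section 9.7 apply.

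Finally, no nonzero vector of $\mathcal N$ is supported on $S$, so $\xi_S$ is PE by (18). Once $\hat S=S$, (9) becomes
$$\tfrac{d}{dt}(\bar\psi_S-\psi_S^\star)=-\gamma\xi_S\xi_S^\top(\bar\psi_S-\psi_S^\star)-\gamma\xi_Se_0.$$
By (F2), $\bar\psi_S\to\psi_S^\star$ exponentially. Step 4 of Section 9.7, with $\bar\psi$ in place of $\hat\psi$, gives exponential convergence of $\hat\Sigma$. ∎

### 9.9 Proof of Corollary 8

The $N$ open intervals of radius $\varrho$ around the chosen values of $\phi$ are disjoint, and $|\mathcal E|\le np<N$. One interval therefore misses $\mathcal E$. By Theorem 5, the weights of that copy are $\varepsilon$-regular, so it identifies the order by Theorem 6(a). By Theorem 6(c), every other copy eventually reports at least $n$. ∎
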